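# Multinoulli Regret Matching: An Elementary Analysis of Partition-Constrained Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Huang, Sun, Shu, Yu and Tao recently proposed a parameter-free algorithm for maximizing a monotone $\alpha$-weakly DR-submodular or $(\gamma,\beta)$-weakly submodular function under a partition constraint of rank $r$ on $n$ elements. Their main theorem gives expected value $\rho\,\mathrm{OPT}-\epsilon$ with $O(r^3n^2/\epsilon^2)$ function evaluations, where $\rho=1-e^{-\alpha}$ or $\rho=\gamma^2(1-e^{-\phi})/\phi$ and $\phi=\beta(1-\gamma)+\gamma^2$. We prove this guarantee from the definitions in about one page, using a simpler algorithm, **Multinoulli-RM**, that needs only $O(rn^2/\epsilon^2)$ evaluations. It chooses the directions of continuous greedy by regret matching and draws one sample per step. The proof uses no Hessian, Taylor expansion, variance reduction, concentration inequality, Poisson process or rounding lemma. The $O(\sqrt{nrT})$ online guarantee follows in a few more lines. We also give a short analysis of the original algorithm, whose stated dependence on $r$ needs a correction.

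## I. Introduction

Many tasks in machine learning, such as feature selection, summarization and experimental design, ask for a valuable subset that respects a separate budget in each of several groups. Their objectives are often monotone but only *close to submodular*. For the two standard classes of such objectives, distorted local search [2], [3] attains the ratios $\rho$ above. It must, however, know or guess the structural parameters, and guessing is expensive.

Zhang et al. [1] removed this requirement with **Multinoulli-SCG**, a continuous greedy method on their Multinoulli Extension. Two features make its analysis long.

**i) Accurate gradients:** Each direction maximizes an estimated gradient, so the estimate must be accurate. Achieving this with $O(1/\epsilon^2)$ queries calls for Hessian formulas, a path-integrated estimator and a variance recursion.

**ii) Discretization:** The gradient is taken at the start of each step, so a second-order remainder must be controlled.

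The later Poisson exchange method [4], [5] avoids the second difficulty by analyzing a continuous-time Markov chain on bases. It keeps the first, because each exchange still maximizes an expected marginal value. This leads to the following question.

> **Q:** Can the guarantee of [1] be proved without estimating any gradient accurately and without a second-order remainder?

We show that it can. We let a no-regret rule choose each direction *before* the sample for that step is drawn. The noise then enters linearly and disappears in expectation. Moreover, the sample can be taken at a random time *inside* the step, so it measures the gain of the step without bias. Whenever the gain falls short, the learner's regret toward the optimal set grows by the shortfall, and that regret stays small.

**Table I. Parameter-free methods and what their proofs require**

| Method | Queries | Ingredients besides the structural inequality and a scalar recurrence or ODE |
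|---|---|---|
| Multinoulli-SCG [1] | $O(r^3n^2/\epsilon^2)$, as stated | Gradient and Hessian formulas, smoothness, variance reduction, rounding lemma |
| Poisson exchange [5, Section 3] | Assumes exact multilinear derivatives | Poisson clock, truncation near time zero, derivative of a state-conditioned value process; a query bound also needs a sampling analysis |
| **Multinoulli-RM** (Theorem 2) | $O(rn^2/\epsilon^2)$ | A telescoping sum and the Pythagorean identity |

**Our Contributions.**

1. We prove the guarantee of [1, Theorem 7] for both function classes and arbitrary budgets, with a smaller error and fewer queries (Theorem 2). The complete proof is Appendices A and B.
2. We obtain the regret bound of [1, Theorem 8] from the same inequalities (Theorem 3).
3. Since these results use a different algorithm, we also treat Multinoulli-SCG itself (Theorem 4). We prove its $O(1/T)$ rate with an additional factor $\sqrt r$, and give an example on which the rate printed in [1] fails. The first two contributions do not depend on this one.

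## II. Related Work

**Close-to-Submodular Maximization:** The submodularity ratio $\gamma$ is due to Das and Kempe [6]. Thiery and Ward [2] introduced the upper ratio $\beta$ and obtained the factor $\gamma^2(1-e^{-\phi})/\phi$ over matroids. Lu et al. [3] obtained $1-e^{-\alpha}$ for weakly DR-submodular functions. After [1], Ganz Rozenman et al. [4] gave a Poisson-process algorithm for submodular functions, and Fu et al. [5] extended it to both classes studied here. Theirs is the simplest earlier parameter-free approach that we know. It also covers general matroids and gives a ratio depending on $\gamma$ alone, and we do not reprove those results.

**Stochastic Continuous Greedy:** Continuous greedy was developed in [7]. With noisy gradients, the rate $O(1/\epsilon^2)$ was reached through variance reduction [8], which [1] adopts. Gradient ascent on a non-oblivious auxiliary function [9] has the same rate, but its weights depend on the structural parameters. Giving each position of the solution a random stage goes back to TabularGreedy [10].

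**Online Learning within Optimization:** Our update is regret-matching$^+$ [11], a variant of the rule of Hart and Mas-Colell [12], and its norm bound is standard. Running one learner for each greedy stage, as in our online algorithm, is the scheme of [10], also used in [1]. Our offline algorithm instead runs a single learner along the whole path. This resembles Cutkosky's anytime online-to-batch conversion for convex problems [13]. A projected-gradient regret analysis along a continuous greedy path appears in recent work on comparison oracles [14].

## III. Notations and Preliminaries

**Notations:** We write $[N]=\{1,\dots,N\}$, $A+v=A\cup\{v\}$ and $f(v|A)=f(A+v)-f(A)$. The symbol $\bot$ means "no element", with $f(\bot|A)=0$. For a vector $g\in\mathbb R^{\mathcal V}$, we put $g(A)=\sum_{v\in A}g(v)$.

**Partition Constraints:** The ground set $\mathcal V$ has $n$ elements and is partitioned into communities $\mathcal V_1,\dots,\mathcal V_K$, with integer budgets $1\le B_k\le|\mathcal V_k|$. The rank is $r=\sum_kB_k$. A set $S$ is *feasible* if $|S\cap\mathcal V_k|\le B_k$ for all $k$, and is a *base* if equality holds for all $k$. We define
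$$\langle y,g\rangle_B=\sum_{k=1}^KB_k\sum_{v\in\mathcal V_k}y(v)g(v).$$

**Objectives:** The function $f:2^{\mathcal V}\to\mathbb R_+$ is monotone, so its maximum $\mathrm{OPT}$ over feasible sets is attained at a base. It is *$\alpha$-weakly DR-submodular*, for $\alpha\in(0,1]$, if $f(v|A)\ge\alpha f(v|A')$ whenever $A\subseteq A'$ and $v\notin A'$. By monotonicity, the inequality then holds for $v\in A'$ too. It is *$(\gamma,\beta)$-weakly submodular*, for $0<\gamma\le1\le\beta$, if all $A\subseteq A'$ satisfy
$$\sum_{v\in A'\setminus A}f(v|A)\ge\gamma\big(f(A')-f(A)\big),\tag{1}$$
$$\sum_{v\in A'\setminus A}f(v|A'\setminus\{v\})\le\beta\big(f(A')-f(A)\big).\tag{2}$$

We call a monotone function in either class *admissible*. To treat the two classes together, set
$$(a,b)=(\alpha,\alpha)\quad\text{or}\quad(a,b)=\big(\gamma^2,\ \beta(1-\gamma)+\gamma^2\big),\qquad\rho=\frac{a(1-e^{-b})}{b}.$$
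Then $\rho\le a\le1$. Let $M$ be the largest marginal $f(v|A)$ with $A+v$ feasible. Clearly $M\le\mathrm{OPT}\le f(\emptyset)+rM$.

**The Target Guarantee:** Theorem 7 of [1] concerns $T$ iterations with batch size $L$, and its proof takes $L=T/2$. It asserts that, with $O(nrT^2)$ queries and no knowledge of $\alpha,\gamma,\beta$, the output is a feasible set $S$ with
$$\mathbb E f(S)\ge\rho\,\mathrm{OPT}-O\big(r\sqrt n/T\big).\tag{3}$$
The hidden constant depends on $\max_kB_k$, the largest marginal of $f$ and the structural parameters.

## IV. Multinoulli Extension with Random Arrivals

The Multinoulli Extension [1] is the expected value of a set formed by $B_k$ independent draws from each community. We attach an arrival time to every draw.

Create $r$ *slots*, of which $B_k$ belong to community $k$, and let $k(i)$ be the community of slot $i$. A *direction* is a vector $y\in\mathbb R_+^{\mathcal V}$ with $y(\mathcal V_k)\le1$ for all $k$.

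**Definition 1 (Random Arrivals).** Fix directions $y_1,\dots,y_N$. Independently of the other slots, slot $i$ draws a time $\tau_i$ uniformly from $(0,N]$. It then draws $e_i$, which equals $v\in\mathcal V_{k(i)}$ with probability $y_{\lceil\tau_i\rceil}(v)$ and equals $\bot$ otherwise. For $s\in[0,N]$, let
$$R(s)=\{e_j:\tau_j\le s\}\setminus\{\bot\},\qquad R^{-i}(s)=\{e_j:j\ne i,\ \tau_j\le s\}\setminus\{\bot\},$$
and define
$$H(s)=\mathbb E f(R(s)),\qquad G_s(v)=\mathbb E f\big(v|R^{-i}(s)\big)\quad\text{for }v\in\mathcal V_{k(i)}.$$

**Remark 1.** Slots of one community are interchangeable, so $G_s(v)$ does not depend on the choice of $i$. The sets $R(s)$ and $R^{-i}(s)+v$ are always feasible. Sampling them requires only the directions $y_q$ with $q\le\lceil s\rceil$. In the language of [1], $H(s)$ is the Multinoulli Extension at $\frac1N\int_0^sy_{\lceil u\rceil}\,du$.

We need only two properties of this construction.

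**Theorem 1 (Proof in Appendix A).** *For any directions $y_1,\dots,y_N$ and any $s\in[0,N]$:*

**1)** *Every real-valued set function $f$ satisfies*
$$H(s)=f(\emptyset)+\frac1N\int_0^s\langle y_{\lceil u\rceil},G_u\rangle_B\,du.$$

**2)** *If $f$ is admissible and $O$ is a base, then $G_s(O)\ge af(O)-bH(s)$.*

**Remark 2.** The first point is a random-order identity of the kind behind Owen's formula for the Shapley value [15]. The second is the structural inequality of [1, Theorem 2], whose exchange argument has its roots in [2]. We prove both in full.

## V. Regret-Matching Algorithms for Subset Selection over Partition Constraints

Subsection V-A presents the main result. Subsection V-B gives its online counterpart, and Subsection V-C returns to Multinoulli-SCG.

### A. Offline Regret Matching

The algorithm keeps a nonnegative weight for each element and moves in proportion to the weights. An element gains weight when its sampled marginal exceeds the current average in its community.

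> **Algorithm 1: Multinoulli-RM**
>
> **Input:** the number of iterations $N$, the function $f$, the partition and the budgets.
>
> Set $W_0=0\in\mathbb R^{\mathcal V}$. For $q=1,\dots,N$:
>
> 1. On each $\mathcal V_k$, set $y_q(v)=W_{q-1}(v)/W_{q-1}(\mathcal V_k)$. If the denominator is zero, set $y_q(v)=1/|\mathcal V_k|$.
> 2. Draw $u$ uniformly from $(q-1,q]$, and draw fresh arrivals up to time $u$.
> 3. For every $v$, set $g_q(v)=f(v|R^{-i}(u))$, where $i$ is the first slot of the community of $v$.
> 4. For $v\in\mathcal V_k$, set $\delta_q(v)=g_q(v)-\sum_{w\in\mathcal V_k}y_q(w)g_q(w)$ and $W_q(v)=\max\{0,\,W_{q-1}(v)+\delta_q(v)\}$.
>
> **Return** a fresh sample $S$ of $R(N)$.

**Theorem 2 (Proof in Appendix B).** *For every admissible $f$ and every $N\ge1$, Algorithm 1 makes at most $2nN$ queries, all at feasible sets, and returns a feasible set $S$ with*
$$\mathbb E f(S)\ge\rho\,\mathrm{OPT}-2M\sqrt{nr/N}.$$

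**Remark 3.** Taking $N=T^2$ gives error $2M\sqrt{nr}/T$ with $2nT^2$ queries. This implies (3), and saves a factor $\sqrt r$ in the error and a factor $r$ in the queries. An additive error $\epsilon$ needs $N=\lceil4nrM^2/\epsilon^2\rceil$ iterations. This is $O(rn^2/\epsilon^2)$ queries when $M$ is treated as a constant, as in [1]. Since $M\le\mathrm{OPT}$, the choice $N=\lceil4nr/\epsilon^2\rceil$ gives $(\rho-\epsilon)\mathrm{OPT}$ without even knowing the scale of $f$.

**Remark 4.** The proof follows the potential $H(q)+W_q(O)/N$, where $O$ is an optimal base. The learner's reward is the gain in the first term and is subtracted in the second, so it cancels. What remains is the reward of $O$, which Theorem 1 bounds from below. The parameters $a$ and $b$ appear only in this analysis.

### B. Online Regret Matching

Suppose that functions $f_1,\dots,f_T$, admissible with the same $(a,b)$, are fixed in advance. In round $t$ the player commits to a feasible set $S_t$ and then obtains access to $f_t$. The $\rho$-regret is
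$$\mathrm{Reg}_\rho(T)=\rho\max_{S\text{ feasible}}\sum_{t=1}^Tf_t(S)-\sum_{t=1}^Tf_t(S_t).$$
Here $M$ denotes the largest feasible marginal of any $f_t$.

The online algorithm keeps a separate weight vector, initially zero, for each stage $q\in[N]$. In each round it turns these vectors into directions $y_1,\dots,y_N$ as in Line 1, and plays a sample of $R(N)$. It then runs Lines 2–4 with $f_t$ for every $q$, updating the vector of stage $q$.

**Theorem 3 (Proof in Appendix C).** *This algorithm makes at most $2nN$ queries per round and satisfies*
$$\mathbb E\,\mathrm{Reg}_\rho(T)\le M\sqrt{nrT}+rMT/N.$$

**Remark 5.** With $N=\lceil\sqrt T\rceil$, the regret is at most $2M\sqrt{nrT}$ and the total number of queries is $O(nT^{3/2})$. For this regret, [1] reports $O(rn^2T^2)$ queries for its parameter-free algorithm Multinoulli-OSCG.

### C. Revisiting Stochastic Continuous Greedy

We restate Multinoulli-SCG in our notation. We take $N=T$ and divide its gradient estimate by $B_k$ on $\mathcal V_k$.

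The algorithm starts from $\hat g_1(v)=f(v|\emptyset)$. In iteration $t$ it chooses a feasible set $S_t$ maximizing $\hat g_t(S_t)$. The direction $y_t$ equals $1/B_k$ on $S_t\cap\mathcal V_k$ and zero outside $S_t$. It obtains $\hat g_{t+1}$ by adding to $\hat g_t$ the mean of $L$ independent copies of the vector
$$\xi(v)=\frac1T\sum_{w\in S_t}c_{vw}\big[f(v|R_{vw}+w)-f(v|R_{vw})\big].\tag{4}$$

Here $c_{vw}=1-1/B_k$ if $v$ and $w$ lie in the same community $\mathcal V_k$, and $c_{vw}=1$ otherwise. Terms with $c_{vw}=0$ are omitted. Each copy uses a uniform time $u\in(t-1,t]$ and one sample of the arrivals. The set $R_{vw}$ is $R(u)$ with two distinct slots left out, one from the community of $v$ and one from that of $w$.

At the end, the algorithm samples without replacement in each community, proportionally to $\frac1T\sum_ty_t$, and pads the result to a base $S$.

**Theorem 4 (Proof in Appendix D).**

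**1)** *If $f$ is admissible and $L\ge T/2$, then Multinoulli-SCG satisfies*
$$\mathbb E f(S)\ge\rho\,\mathrm{OPT}-5Mr^{3/2}\sqrt n/T.$$

**2)** *There is a sequence of instances and iteration counts, with all $B_k=1$, $\alpha=99/101$, all marginals at most $101$ and $L=T/2$, for which*
$$\rho\,\mathrm{OPT}-\mathbb E f(S)\ge11r\qquad\text{although}\qquad r\sqrt n/T=o(r).$$

**Remark 6.** The $O(1/\epsilon^2)$ query bound for Multinoulli-SCG is therefore correct, but the dependence on $r$ in (3) does not hold for that algorithm. The variance estimate in [1] uses $\|Ax\|_2\le\|A\|_{2,\infty}\|x\|_2$, which fails for the all-ones matrix. Our example uses one sampled sequence for all entries of a Hessian estimate, which is how we read the estimator of [1]. We claim no lower bound for a variant that resamples each entry. The first point holds for both versions.

## VI. Conclusion

Choosing directions by regret matching reduces the main guarantee of [1] to a telescoping identity, one structural inequality and a norm bound. The resulting algorithm has no step size, batch size or structural parameter, and it queries only feasible sets. The argument relies on independent slots, so it does not directly extend to general matroids.

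## Appendix A. Proof of Theorem 1

**1)** The arrival times are almost surely distinct. Inserting the elements in order of arrival gives
$$f(R(s))-f(\emptyset)=\sum_{i=1}^r\mathbf 1[\tau_i\le s]\,f\big(e_i|R^{-i}(\tau_i)\big).$$
The pair $(\tau_i,e_i)$ is independent of the other slots. Hence the $i$-th term has mean $\frac1N\int_0^s\sum_{v\in\mathcal V_{k(i)}}y_{\lceil u\rceil}(v)G_u(v)\,du$. Summing over $i$ proves the identity.

**2)** List $O$ as $o_1,\dots,o_r$ with $o_i\in\mathcal V_{k(i)}$. Fix an outcome, and write $R=R(s)$ and $R^{-i}=R^{-i}(s)$. It suffices to prove
$$\sum_{i=1}^rf(o_i|R^{-i})\ge af(O)-bf(R)\tag{5}$$
and take expectations.

If $f$ is $\alpha$-weakly DR-submodular, then $f(o_i|R^{-i})\ge\alpha f(o_i|R\cup\{o_1,\dots,o_{i-1}\})$. The right-hand sides sum to $\alpha(f(R\cup O)-f(R))\ge\alpha(f(O)-f(R))$, which is (5).

If $f$ is $(\gamma,\beta)$-weakly submodular, put $d_i=f(e_i|R^{-i})=f(R)-f(R^{-i})$. The difference of the sets $R^{-i}\subseteq R+o_i$ lies in $\{o_i,e_i\}$. So (1) gives $f(o_i|R^{-i})+d_i\ge\gamma(f(o_i|R)+d_i)$, and therefore
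$$\sum_if(o_i|R^{-i})\ge\gamma\sum_if(o_i|R)-(1-\gamma)\sum_id_i.$$
By (1) and monotonicity, $\sum_if(o_i|R)\ge\gamma(f(O)-f(R))$. Also, $d_i=0$ unless $i$ is the only arrived slot holding some element of $R$. Hence (2) gives
$$\sum_id_i\le\sum_{v\in R}f(v|R\setminus\{v\})\le\beta f(R).$$
Substituting these two bounds proves (5). ∎

## Appendix B. Proof of Theorem 2

We first solve the scalar recurrence that will arise.

**Lemma 1.** *Let $b>0$, $c\in\mathbb R$ and $z_0\ge0$, and suppose that $N(z_q-z_{q-1})\ge c-bz_q$ for all $q\in[N]$. Then $z_N\ge\kappa c$, where $\kappa=\big(1-(1+b/N)^{-N}\big)/b$ satisfies*
$$\frac{1-e^{-b}}b-\frac1N\le\kappa\le1.$$

*Proof.* The hypothesis says that $(1+b/N)(c-bz_q)\le c-bz_{q-1}$. Iterating and using $z_0\ge0$ gives $z_N\ge\kappa c$. Put $\lambda=b/(1+b/N)$. From $\frac x{1+x}\le\ln(1+x)\le x$ we get $e^{-b}\le(1+b/N)^{-N}\le e^{-\lambda}$. The left inequality gives $\kappa\le(1-e^{-b})/b\le1$. The right one gives the lower bound, because
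$$e^{-\lambda}-e^{-b}\le(b-\lambda)e^{-\lambda}=\tfrac bN\lambda e^{-\lambda}\le\tfrac bN.\qquad∎$$

*Proof of Theorem 2.* Each iteration evaluates $f$ on at most $n+K\le2n$ feasible sets. The algorithm sees only marginals and $\rho\le1$, so we may subtract $f(\emptyset)$ and assume $f(\emptyset)=0$. Then $\mathrm{OPT}\le rM$. Let $O$ be an optimal base.

**Step 1: The weights stay small.** On each community, $W_{q-1}$ is a multiple of $y_q$, and $\delta_q$ is orthogonal to $y_q$. Also $|\delta_q(v)|\le M$, because $0\le g_q\le M$. Hence
$$\|W_q\|_2^2\le\|W_{q-1}+\delta_q\|_2^2=\|W_{q-1}\|_2^2+\|\delta_q\|_2^2\le\|W_{q-1}\|_2^2+nM^2.$$
By Cauchy–Schwarz, every run satisfies
$$W_N(O)\le\sqrt r\,\|W_N\|_2\le M\sqrt{nrN}.\tag{6}$$

**Step 2: One iteration.** Let $H$ and $G$ be the functions of Definition 1 for the directions that the algorithm produces. Condition on the first $q-1$ iterations. This fixes $y_1,\dots,y_q$, and hence $H$ and $G$ on $[0,q]$.

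Since $O$ is a base, $\delta_q(O)=g_q(O)-\langle y_q,g_q\rangle_B$. The conditional mean of $g_q$ is $\int_{q-1}^qG_u\,du$. As $H$ is nondecreasing, the two points of Theorem 1 give
$$\mathbb E[\delta_q(O)\mid\text{past}]\ge af(O)-bH(q)-N\big(H(q)-H(q-1)\big).\tag{7}$$

**Step 3: The potential.** Put $z_q=\mathbb E[H(q)+W_q(O)/N]$, so that $z_0=0$. Line 4 ensures $W_q-W_{q-1}\ge\delta_q$ and $W_q\ge0$. Thus (7) yields
$$N(z_q-z_{q-1})\ge a\,\mathrm{OPT}-b\,\mathbb EH(q)\ge a\,\mathrm{OPT}-bz_q.$$
Lemma 1 and $a\le1$ give $z_N\ge(\rho-1/N)\mathrm{OPT}$. By (6),
$$\mathbb Ef(S)=\mathbb EH(N)\ge z_N-M\sqrt{\frac{nr}N}\ge\rho\,\mathrm{OPT}-\frac{rM}N-M\sqrt{\frac{nr}N}.$$
Finally, $r/N\le\sqrt{nr/N}$ because $r\le n$. ∎

## Appendix C. Proof of Theorem 3

As before, assume $f_t(\emptyset)=0$. Let $O$ be a base maximizing $\sum_tf_t$, and put $U=\sum_tf_t(O)\le rMT$. Write $H_t$ and $\delta_{t,q}$ for the quantities of round $t$.

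The weight vector of stage $q$ is updated $T$ times and dominates $\sum_t\delta_{t,q}$. So Step 1 of Appendix B gives $\sum_t\delta_{t,q}(O)\le M\sqrt{nrT}$.

Conditioning on the rounds before $t$ fixes all directions of round $t$. Hence (7) holds for $f_t$, $H_t$ and $\delta_{t,q}$. Put $z_q=\sum_t\mathbb EH_t(q)$ and sum over $t$ to obtain
$$N(z_q-z_{q-1})\ge aU-M\sqrt{nrT}-bz_q.$$
By Lemma 1, the expected total reward $z_N$ is at least $(\rho-1/N)U-M\sqrt{nrT}$. The bound $U\le rMT$ completes the proof. ∎

## Appendix D. Proof of Theorem 4

**1)** Apply the first point of Theorem 1 to the set function $f(v|\cdot)$, with one slot of the community of $v$ deleted. Its proof applies to any collection of slots. It shows that the conditional mean of $\xi(v)$ in (4) is $G_t(v)-G_{t-1}(v)$. Each bracket in (4) has absolute value at most $M$. So $|\xi(v)|\le rM/T$, and the same identity shows that $s\mapsto G_s(v)$ is $(rM/T)$-Lipschitz.

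Thus $\hat g_t-G_{t-1}$ is a martingale starting at zero, and $\mathbb E\|\hat g_t-G_{t-1}\|_2^2\le nr^2M^2/(TL)$. With $L\ge T/2$, the quantity $\eta_t=\sup_{u\in[t-1,t]}\|\hat g_t-G_u\|_2$ therefore satisfies
$$\mathbb E\eta_t\le(1+\sqrt2)\,rM\sqrt n/T.$$

Let $O$ be an optimal base. For $u\in(t-1,t)$, Theorem 1 and the inequality $\hat g_t(S_t)\ge\hat g_t(O)$ give
$$TH'(u)=G_u(S_t)\ge G_u(O)-2\sqrt r\,\eta_t\ge a\,\mathrm{OPT}-bH(u)-2\sqrt r\,\eta_t.$$
Multiplying by $e^{b(u/T-1)}/T$ and integrating over $[0,T]$ yields
$$H(T)\ge\rho\,\mathrm{OPT}-\frac{2\sqrt r}T\sum_{t=1}^T\eta_t.$$

It remains to compare the output with $R(T)$. In community $k$, the set $R(T)$ comes from $B_k$ independent, identically distributed draws. Continue drawing until $B_k$ distinct elements have appeared or the support is exhausted. This is sampling without replacement, so the output can be coupled to contain $R(T)$. Hence $\mathbb Ef(S)\ge\mathbb EH(T)$, and $2(1+\sqrt2)<5$ gives the claim.

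**2)** Let $m\to\infty$, and take $r=m^5$, $L=m^3$ and $T=2m^3$. Let $\mathcal V_k=\{x_k,x_k'\}$ and $B_k=1$ for $k\in[r]$. With $X=\{x_1,\dots,x_r\}$ and $X'=\mathcal V\setminus X$, define
$$f(S)=100\,|S\cap X|+|S\cap X'|+\mathbf 1\big[\,|S\cap X|\text{ is odd}\,\big].$$
A new element of $X$ has marginal $100+(-1)^{|S\cap X|}$, and a new element of $X'$ has marginal $1$. So $f$ is monotone and $\frac{99}{101}$-weakly DR-submodular, and $\rho\,\mathrm{OPT}\ge62r$. Moreover, $r\sqrt n/T=r/\sqrt{2m}=o(r)$.

The algorithm first chooses $S_1=X$. Let $R_1,\dots,R_L\subseteq X$ be the sets sampled for the first update. Every term of (4) with $v\in X'$ or $w\in X'$ vanishes. Hence $\hat g_2(x_k')=1$ and
$$\hat g_2(x_k)=101-\frac1{m^6}\sum_{j\ne k}\sum_{l=1}^L(-1)^{|R_l\setminus\{x_k,x_j\}|}.\tag{8}$$

Let $\mathcal E$ be the event that $\sum_l(-1)^{|R_l|}\ge200m$ and that every $x_k$ lies in fewer than $m$ of the sets $R_l$. The signs $(-1)^{|R_l|}$ are independent with mean $\int_0^1(1-2u/T)^r\,du\ge0$, so their sum stochastically dominates a simple symmetric random walk. Since $m=o(\sqrt L)$, the first condition holds with probability at least $\frac12-o(1)$. The second fails with probability at most $r\binom LmT^{-m}\le m^52^{-m}$. Thus $\Pr(\mathcal E)\ge\frac12-o(1)$.

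On $\mathcal E$, deleting $x_k$ and $x_j$ changes at most $2m$ signs, so every inner sum in (8) is at least $196m$. Therefore $\hat g_2(x_k)\le101-196(r-1)/r<0$ for all $k$. The algorithm chooses $S_2=X'$. All later updates then vanish, so $S_t=X'$ for every $t\ge2$.

Given $\mathcal E$, the output contains each $x_k$ with probability $1/T$, and its expected value is at most $100r/T+r+1$. Every feasible set has value at most $100r+1$. Consequently $\mathbb Ef(S)\le(50.5+o(1))\,r$, which is at most $\rho\,\mathrm{OPT}-11r$ for all large $m$. ∎
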